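# Computational Limits of Robust Estimation and Inference for Genetic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a doubly robust estimator of genetic covariance is bounded by the product of the prediction errors for the two traits. Recent work on closely related parameters beats this product rate when computation is free. We determine when a feasible computation can beat it. One trait is a sum of $s$ nonlinear effects of independent blocks of variants, and its model can be fitted efficiently at the usual rate. The other trait is binary and otherwise unrestricted. Computation is measured by circuit size, and sample sizes are polynomial.

We prove a dichotomy that needs no complexity assumption. If a single block admits an efficient association test with power under mis-specification, then root-$n$ inference is feasible. If it does not, no feasible estimator improves the product rate $\sqrt{s/n}$ by any power of $s$. For burden-threshold effects, prediction takes linear time and root-$n$ estimation is statistically possible under sparsity. Yet, if noisy parities are hard to detect, the product rate is the best feasible rate, up to a factor of the order of the number of causal variants per block. The lower bound extends to a constant treatment effect when $s\le\sqrt n$. For sparse logistic regression with Gaussian design and an unknown misclassification rate, we prove a similar gap for estimators of low degree in the second trait.

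## 1 Introduction

Traits measured in genome-wide association studies (GWAS) often share causal variants. For traits $y$ and $z$ and genotype $x$, let $f^*(x)=\mathrm E[y\mid x]$ and $g^*(x)=\mathrm E[z\mid x]$. Their shared effects are summarized by the genetic covariance
$$I^*=\mathrm{Cov}\{f^*(x),g^*(x)\}.$$
This definition allows nonlinear effects, so any model used to estimate $I^*$ may be wrong.

Wang, Li and Li (2021) fit a sparse working model to each trait and correct the plug-in estimate with the residuals. With sample splitting, the leading bias of their estimator is
$$-\mathrm E\big[\{\hat f(x)-f^*(x)\}\{\hat g(x)-g^*(x)\}\big].\tag{1}$$
Suppose that the model for $y$ is correct and has $s$ effects, while the prediction of $z$ has error $\delta$. The Cauchy–Schwarz inequality bounds (1) by the *product rate* $\delta\sqrt{s/n}$, up to logarithms. This gives consistency, but it exceeds the standard error when $\delta\sqrt s$ is large. Accordingly, their Theorem 3 proves consistency when one generalized linear model is correct. Their Theorem 4, which gives a valid confidence interval, requires the correct model to be linear.

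Which trait models, then, allow inference that is robust to the other trait? General methods for reducing (1) search the working model for $y$ to find functions that correlate with the residuals of $z$. They thus fit that model to data that do not follow it. One might hope to avoid this search, since the target is a single number and the analyst holds a cohort in which the model is true and easy to fit. We show that, for block-additive models, a computation of this kind cannot be avoided.

### 1.1 Related literature

The product rate is the standard guarantee of double machine learning (Chernozhukov et al., 2018). It is minimax when only the two prediction errors are known (Balakrishnan et al., 2023). For treatment effects and regression coefficients it can be improved in sparse linear and generalized linear models (Athey et al., 2018; Bradic et al., 2019; Liu et al., 2023), and over convex classes (Hirshberg and Wager, 2021).

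The most general improvements concern the partially linear model. Gu et al. (2026) obtain $n^{-1/2}$ plus the *squared* estimation error of a correct outcome class, with no model for the treatment. Gu (2026) and Hu and Simchi-Levi (2026) find the minimax rate with two classes. Their estimators solve adversarial programs over the class, and their minimax rates place no limit on computation. Xie and Huang (2026) study computational barriers for a different problem, testing linear functionals in sparse linear regression.

We use several ideas from theoretical computer science:

- Our association tests are the refutation algorithms of Vadhan (2017) and Kothari and Livni (2018). The latter prove that refutation is equivalent to agnostic learning for binary classes.
- Our estimator combines the next-bit argument of Yao (1982) with the boosting scheme of Hébert-Johnson et al. (2018).
- Our reduction uses the two-run argument for leaked cryptographic keys (Barak et al., 2011; Dodis and Yu, 2013).
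- Kalai et al. (2008) used the correlation between majority and parity to prove hardness of agnostic learning.

### 1.2 Our contributions

The main result is a reduction (Theorem 1). Any estimator of $I^*$ that beats the product rate can be converted, at polynomial cost, into a robust association test for one block. Theorem 2 adds the converse and obtains the dichotomy.

Theorem 3 applies the reduction to a model that can be fitted by marginal screening. Under the noisy parity assumption, the statistical rate can be $n^{-1/2}$ while the best feasible rate is close to $n^{-1/4}$. Theorem 4 gives the reduction for the partially linear model, so under the same assumption the rate of Gu et al. (2026) is in general unattainable in polynomial time. Theorem 5 treats low-degree estimators in a sparse logistic model. We know of no earlier computational characterization of doubly robust inference.

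Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

**Notations.** We write $\langle u,v\rangle=\mathrm E[uv]$ and $\|u\|^2=\langle u,u\rangle$, with the expectation taken over a new genotype. Absolute constants are denoted by $C$ and may change between lines.

## 2 Estimation of genetic covariance from an association test

### 2.1 The working model

The genotype $x=(x^1,\dots,x^p)$ has $p$ blocks, such as genes or pathways. Each block $x^j\in\{-1,0,1\}^k$ has a known law $D_k$. The possible shapes of a block effect form a finite class $\mathcal C_k$ of mean-zero functions into $[-1,1]$, closed under negation. The model for the first trait is
$$f^*(x)=\sum_{j\in S}\beta_j\phi_j(x^j),\qquad |S|\le s\le p,\quad \phi_j\in\mathcal C_k,\tag{2}$$
where $S$, $\beta_j$ and $\phi_j$ are unknown. Hence $I^*=\langle f^*,g^*\rangle$. A sparse linear model is the case $k=1$ with a linear effect.

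The analogue of the $\ell_1$ norm is
$$\|u\|_{\mathcal C}=\min\Big\{\sum_{j,\phi}|a_{j\phi}|:\ u(x)=\sum_{j,\phi}a_{j\phi}\,\phi(x^j)\Big\}.$$
We observe two independent i.i.d. cohorts, with $n_y$ pairs $(x,y)$ and $n_z$ pairs $(x,z)$. Both sizes are even.

### 2.2 Computation and robust tests

A *procedure of size $T$* is a Boolean circuit with at most $T$ gates, input bits included, drawn at random independently of the data. Its law may depend on all known quantities. A randomized polynomial-time algorithm gives procedures of polynomial size, even if it consults a reference panel. Our lower bounds hold for any encoding of real numbers. In the upper bounds we suppress rounding errors, which can be made smaller than any fixed power of the inverse sample size.

An estimator *achieves error $r$* if $\mathrm P(|\widehat I-I^*|\le r)\ge2/3$ throughout the model. Let $R(T)$ be the infimum of the errors achieved at size $T$, and let $R(\infty)$ be the infimum over all estimators.

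Now consider one block. For a function $h$ into $[-1,1]$, let $P_h$ be the law of $(\xi,\sigma)$, where $\xi\sim D_k$, $\sigma\in\{-1,1\}$ and $\mathrm E[\sigma\mid\xi]=h(\xi)$. Under $P_0$ there is no association.

**Definition.** An *$\alpha$-test* is a procedure on i.i.d. pairs $(\xi,\sigma)$ that rejects with probability at most $1/3$ under $P_0$, and with probability at least $2/3$ under every $P_h$ with
$$\max_{\phi\in\mathcal C_k}\langle h,\phi\rangle\ge\alpha.$$
Let $\tau_k(\alpha)$ be the smallest size of an $\alpha$-test. The family $(\mathcal C_k,D_k)$ is *robustly testable* if $\tau_k(\alpha)\le(2k/\alpha)^A$ for some constant $A$, all $k$ and all $\alpha\in(0,1]$.

The alternative $h$ need only correlate with the working model. It need not belong to it.

### 2.3 The estimator and its confidence interval

Split each cohort into a training half and an evaluation half, and let $\mathcal I_y,\mathcal I_z$ index the evaluation halves. Given $\hat f$ and $\hat g$ from the training halves, set
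$$\widehat I=\frac2{n_y}\sum_{i\in\mathcal I_y}\{y_i-\hat f(x_i)\}\hat g(x_i)+\frac2{n_z}\sum_{i\in\mathcal I_z}z_i\hat f(x_i).\tag{3}$$
This is a two-cohort form of the estimator of Wang, Li and Li (2021), and its conditional bias is exactly (1). Let $\widehat{\mathrm{se}}^{\,2}$ be the sum of the usual variance estimates of the two averages. The 95% interval is $\widehat I\pm1.96\,\widehat{\mathrm{se}}$.

Algorithm 1 builds $\hat g$ from a test, without any model for $z$.

> **Algorithm 1.** The input includes an $\alpha$-test of size $\tau$, regarded as reading $\tau$ pairs and returning 1 for rejection. Put $\gamma=1/(3\tau)$, $K=9\tau^2+1$ and $M=\lceil\gamma^{-1}\log(2n_zK)\rceil$.
>
> 1. Fit $\hat f$ on the training half of the first cohort. Set $\hat g=0$.
> 2. Repeat the following at most $K$ times, always using fresh training individuals from the second cohort.
>    - Take $M$ batches of $\tau$ individuals. Give each individual a random sign $\sigma$ with mean $\{z-\hat g(x)\}/2$.
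>    - For each batch and each block $j$, draw the test circuit and a uniform position $t\le\tau$. Fill the earlier positions with pairs $(x^j,\sigma)$ from the batch, and the later ones with draws from $P_0$. Define a candidate $w(x)$ as the output with $(x^j,1)$ in position $t$, minus the output with $(x^j,-1)$ there.
>    - For each candidate, average $\{z-\hat g(x)\}w(x)$ over a common sample of $\lceil32\gamma^{-2}\log(4n_zpMK)\rceil$ individuals. If no average reaches $3\gamma/2$, leave the loop. Otherwise take one that does, and replace $\hat g$ by $\hat g+\gamma w$, truncated to $[-1,1]$.
> 3. Return (3) and its interval.

## 3 Robustness and its computational limits

**Assumption 1.** The blocks are independent, (2) holds, and $\mathrm E\exp(y^2/8)\le2$. The second trait satisfies $z\in\{-1,1\}$ and $\|g^*\|\le\delta$, where $\delta\in(0,1]$.

**Assumption 2.** There is a constant $A_0$ with the following property for all $k,s,p,n$. From $n$ pairs $(x,y)$, a procedure of size $(2npk)^{A_0}$ evaluates a fit $\hat f$ such that, with probability at least $1-1/n$,
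$$\|\hat f-f^*\|\le B\sqrt{s/n},\qquad \|\hat f-f^*\|_{\mathcal C}\le Bs/\sqrt n,\qquad B=\{2k\log(2np)\}^{A_0}.$$

In Assumption 1, $\delta$ is the error of the predictor $\hat g=0$, and $\delta=1$ leaves $g^*$ unrestricted. Our lower bounds therefore apply to any larger model, such as one in which $g^*$ is within $\delta$ of a sparse linear function. Assumption 2 has the form of the usual $\ell_2$ and $\ell_1$ bounds for the Lasso. It says that prediction of $y$ is easy, and it is used only for upper bounds.

### 3.1 Beating the product rate yields a robust test

**Theorem 1.** *Suppose Assumption 1 holds. Let $\alpha\in(0,1]$ and $1\le\kappa\le n_y/s$, and put*
$$\Delta=\frac{\alpha\delta}4\sqrt{\frac{\kappa s}{n_y}}.$$
*Suppose a procedure of size $T$ rejects with probability at most $1/3$ whenever $g^*=0$, and with probability at least $2/3$ whenever $I^*\ge\Delta$. Then*
$$\tau_k(\alpha)\le C\,T\,s^4e^{2\kappa}.\tag{4}$$
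*In particular, (4) holds if $R(T)<\Delta/2$.*

The separation $\Delta$ does not depend on $n_z$. The proof also allows unlimited preprocessing of the first cohort. The difficulty is that this cohort carries information about the unknown $\phi_j$, which the reduction cannot simulate. We spread the covariance over $s$ weak effects, so that little is revealed about any one of them.

Theorem 1 covers confidence intervals too. Suppose an interval has coverage $0.9$ throughout the model, and has length below $\Delta$ with probability $0.9$ when $g^*=0$. Rejecting when its upper endpoint reaches $\Delta$ gives a procedure as in the theorem.

The theorem also holds for $n$ fully overlapping individuals with arbitrarily dependent errors, with $n_y=n$ and $\Delta/4$ in place of $\Delta$. Indeed, such data can be simulated from two cohorts. Toss a coin for each individual. Take either a member of the first cohort with a fair sign for $z$, or a member of the second with $y=0$. The regression functions become $f^*/2$ and $g^*/2$.

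### 3.2 A dichotomy for robust inference

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with $\delta=1$ and $n_y=n_z=n$. The following are equivalent.*

*(a) The family $(\mathcal C_k,D_k)$ is robustly testable.*

*(b) There is a constant $A$ such that, whenever $n\ge\{2ks\log(2p)\}^A$, a procedure of size $(npk)^A$ satisfies, throughout the model,*
$$\mathrm P\big(|\widehat I-I^*|>Ct/\sqrt n\big)\le t^{-2}+3/n\qquad\text{for all }t\ge1.$$

*(c) There are constants $A,\eta>0$ such that, for all $k$ and $s$, with $p=s$, some sample size $n\in[s,(2ks)^A]$ has*
$$R\big((2ks)^A\big)\le(2k)^A\,s^{1/2-\eta}/\sqrt n.$$

*Under (a), Algorithm 1 with $\alpha=1/(Bs\log n)$ attains (b). If $n\to\infty$ in that range and $\mathrm{Var}\{zf^*(x)\}$ stays bounded away from zero, then $(\widehat I-I^*)/\widehat{\mathrm{se}}\to N(0,1)$ in distribution.*

Under Assumption 2, the choice $\hat g=0$ always achieves error $CB\sqrt{s/n}$. So the best feasible exponent of $s$ is either $0$ or $1/2$. Any polynomial improvement on the product rate can be upgraded to root-$n$ inference, at a larger but still polynomial sample size.

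### 3.3 Burden-threshold effects

Let $D_k$ be uniform on $\{-1,1\}^k$, and fix $\ell=\ell_k\le k$. Let $\mathcal C_k$ consist of the functions
$$\pm\,\mathrm{Maj}_U(\xi)=\pm\,\mathrm{sign}\Big(\sum_{l\in U}\xi_l\Big),\qquad |U|\le\ell,\ |U|\text{ odd}.\tag{5}$$
A block acts according to whether most of its causal variants carry the risk allele. For bounded $\ell$, enumeration shows that this family is robustly testable. For unbounded $\ell$ we use the following assumption, in which $\chi_U(\xi)=\prod_{l\in U}\xi_l$.

**Assumption 3 (noisy parity).** For every $A$ and all large $k$, no procedure of size $k^A$ rejects with probability at most $1/3$ under $P_0$ and at least $2/3$ under $P_{\chi_U/2}$ for every $U$ in (5).

For $\ell=k$, this follows from the standard conjecture that learning parity with noise rate $1/4$ is hard for circuits (Blum et al., 1993). The restriction to odd $|U|$ is harmless, since the label can be multiplied by $\xi_1$. The best known algorithms take time $2^{O(k/\log k)}$ (Blum et al., 2003). For slowly growing $\ell$, the assumption is the sparse version of the conjecture, where known algorithms take time $k^{\Omega(\ell)}$ (Valiant, 2015).

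**Theorem 3.** *Suppose Assumption 1 holds with the class (5). Let $L=\log(pkn_yn_z)$. Assume $n_z\ge20$ and $s\ell L\le c_0n_y$ for a small absolute constant $c_0$.*

*(i) Marginal screening satisfies Assumption 2. With $\hat g=0$, the estimator (3) takes $O\{(n_y+n_z)pk\}$ arithmetic operations and achieves error*
$$C\Big(n_z^{-1/2}+\delta\sqrt{s\ell L/n_y}\Big).$$

*(ii) With unlimited computation,*
$$R(\infty)\le C\Big(n_y^{-1/2}+n_z^{-1/2}+\frac{s\ell L}{\sqrt{n_yn_z}}\Big).$$

*(iii) Under Assumption 3, for every $A$, all large $k$, and $n_y,n_z,p\le k^A$,*
$$R(k^A)\ge\frac\delta{32}\sqrt{\frac{s\log k}{\ell\,n_y}}.$$

In the range of (iii), $L$ has the order of $\log k$. The product terms in (i) and (iii) then differ by a factor of order $\ell$, which may grow arbitrarily slowly under the sparse conjecture.

For an example under the standard conjecture, take $n_y=n_z=n$, $\delta=1$, polynomial $p$, $s=n^a$ with $0<a<1/2$, and $k=\ell=n^\epsilon$ with $\epsilon$ small. Root-$n$ estimation is statistically possible. The best feasible error is $n^{-(1-a)/2}$ up to a factor $n^{\epsilon}$, which is close to $n^{-1/4}$ when $a$ is close to $1/2$.

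### 3.4 Constant treatment effects

Suppose instead that we observe $n$ i.i.d. triples $(x,y,z)$ with independent blocks and $y,z\in\{-1,1\}$. Assume
$$\mathrm E[y\mid x,z]=f(x)+\theta z,\qquad |\mathrm E[z\mid x]|\le\delta\le1/8,\tag{6}$$
where $f$ has the form (2). This is a partially linear model with strong overlap between the treatment groups.

**Theorem 4.** *Let $s\le\sqrt n$ and $\alpha\in(0,1]$. If a procedure of size $T$ achieves an error below $\alpha\delta\sqrt{s/n}/128$ for $\theta$ in (6), then $\tau_k(\alpha)\le CTs^4$.*

*Consequently, for the class (5) under Assumption 3, every procedure of size polynomial in $k$ has error at least $\delta\sqrt{s/(\ell n)}/512$ for large $k$. For that class, a polynomial-time algorithm estimates both $\theta$ and $f$ with error $C\sqrt{s\ell\log(2npk)/n}$.*

For this class the squared estimation error is $s\ell/n$ up to logarithms. The bound of Gu et al. (2026) is therefore $n^{-1/2}$ when $s\ell$ is somewhat below $\sqrt n$. Theorem 4 shows that an efficient learner for the outcome model is not enough to attain it.

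### 3.5 Sparse logistic regression with misclassification

A similar gap appears without blocks. Let $x\sim N(0,I_p)$, $y,z\in\{-1,1\}$ and $n_y=n_z=n$. Leave $g^*$ unrestricted, and suppose
$$f^*(x)=b\tanh(x^\top u),\qquad b\in[0,1],\quad\|u\|_2=1,\quad\|u\|_0\le s.\tag{7}$$
This is sparse logistic regression with each label flipped with unknown probability $(1-b)/2$.

An estimator has *degree $m$* if it is a polynomial of degree at most $m$ in $z_1,\dots,z_n$. Its coefficients may be arbitrary functions of the first cohort and of all genotypes. This includes every U-statistic of order $m$ in the second cohort whose kernel is built from those data.

**Theorem 5.** *Fix $\eta\in(0,1)$. Suppose $s\ge n^\eta$, $s\log p\le n$ and $p\ge\max(n,s^4)$, with $n$ large. Under (7), the minimax root mean squared error for $I^*$ is at most*
$$C\big(n^{-1/2}+s\log p/n\big).$$
*Among estimators of degree $s^{1-\eta}$, it is of exact order $\sqrt{s\log p/n}$, with constants depending on $\eta$. An estimator of degree one attains this order.*

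Theorem 5 needs no complexity assumption, but it restricts the form of the estimator. Its proof uses the low-degree method (Kunisky et al., 2019) and the $L_1$ duality of Diakonikolas et al. (2021).

## 4 Discussion

For block-additive traits that are easy to predict, robust consistency costs only a fit of the working model. Robust root-$n$ inference also costs a test of association under mis-specification. That test is easy for linear effects and, under Assumption 3, infeasible for threshold effects.

The results have limits. The lower bounds are worst-case statements, built from weak effects on one trait and high-order interactions in the other. We make no claim about how often these occur in real data. The reduction uses the minimax theorem, so it produces circuits and not a uniform algorithm. The polynomial sample size in Theorem 2(b) is not optimized. Whether Theorem 5 extends to all polynomial-time estimators under a standard conjecture remains open.

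## Supplementary Material

We use one bound repeatedly. Condition on the training halves. If $|\hat g|\le1$ and $\|\hat f-f^*\|\le1$, then
$$\mathrm E\widehat I-I^*=-\langle\hat f-f^*,\hat g-g^*\rangle,\qquad\mathrm{Var}(\widehat I)\le C(n_y^{-1}+n_z^{-1}).\tag{8}$$
The term $n_y^{-1}$ is absent when $\hat g=0$.

### A. The reduction and proof of Theorem 1

Put $a=\alpha/2$. Let $H$ be the set of functions $h$ into $[-1,1]$ with $\mathrm Eh=0$ and $\max_\phi\langle h,\phi\rangle\ge a$. If $H$ is empty, an $\alpha$-test has no alternatives and there is nothing to prove. For each $h\in H$, fix a multiple $\phi_h$ of an element of $\mathcal C_k$ such that
$$|\phi_h|\le1,\qquad\langle h,\phi_h\rangle=a.$$
The *advantage* of a procedure $\mathcal A$ is
$$\mathrm{adv}(\mathcal A,h)=P_h(\mathcal A=1)-P_0(\mathcal A=1).$$

**Lemma 1.** *Suppose that each $(h_1,\dots,h_s)\in H^s$ is assigned numbers $\pi_0,\dots,\pi_s$ with $\pi_s-\pi_0\ge1/4$. Suppose also that, for each $t$ and each fixed $(h_j)_{j\ne t}$, writing $h=h_t$,*
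$$\pi_t-\pi_{t-1}=\mathrm E_{W\sim Q_h}\,\mathrm{adv}(\mathcal A_W,h),\qquad\mathrm E_Q(dQ_h/dQ)^2\le e^\kappa.$$
*Here the law $Q$ and the size-$T$ procedures $\mathcal A_W$ do not depend on $h$. Then $\tau_k(\alpha)\le CTs^4e^{2\kappa}$.*

*Proof. Step 1: removing the side information.* Let $\Pi$ be a finitely supported law on $H$, and draw $h_1,\dots,h_s$ independently from it. For some $t$ and some values of $(h_j)_{j\ne t}$, the mean of $\pi_t-\pi_{t-1}$ over $h_t\sim\Pi$ is at least $1/(4s)$. By Cauchy–Schwarz,
$$\frac1{4s}\le\mathrm E_\Pi\mathrm E_Q\Big[\frac{dQ_h}{dQ}\,\mathrm{adv}(\mathcal A_W,h)\Big]\le e^{\kappa/2}\big\{\mathrm E_Q\mathrm E_\Pi\,\mathrm{adv}(\mathcal A_W,h)^2\big\}^{1/2}.$$
Hence, for some fixed $W$, the procedure $\mathcal A=\mathcal A_W$ satisfies
$$\mathrm E_\Pi\,\mathrm{adv}(\mathcal A,h)^2\ge\epsilon:=e^{-\kappa}/(16s^2).$$

*Step 2: removing the square.* Let $\mathcal A'$ run $\mathcal A$ twice, independently and on separate samples, and reject when both runs do. Then
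$$\mathrm{adv}(\mathcal A,h)^2=\mathrm{adv}(\mathcal A',h)-2P_0(\mathcal A=1)\,\mathrm{adv}(\mathcal A,h).$$
So either $\mathcal A'$ or the negation of $\mathcal A$ has mean advantage at least $\epsilon/3$ under $\Pi$. Fixing its randomness gives a deterministic circuit with that mean advantage and at most $CT$ gates.

*Step 3: removing the prior.* There are finitely many such circuits, and $\Pi$ was arbitrary. By von Neumann's minimax theorem, for each finite subset of $H$ some mixture of circuits has advantage at least $\epsilon/3$ at all its members. These conditions are closed, and the simplex of mixtures is compact. Hence one mixture works for every $h\in H$.

*Step 4: amplification.* Run this mixture $\lceil27/\epsilon^2\rceil$ times independently. Reject if the rejection frequency exceeds its mean under $P_0$ by at least $\epsilon/6$. By Chebyshev's inequality, both error probabilities are at most $1/3$. The size is at most $CT/\epsilon^2$.

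Finally, take any alternative $h$ in the definition of an $\alpha$-test. From two draws $(\xi,\sigma)$ and $(\xi',\sigma')$, output $(\xi,\sigma)$ or $(\xi,-\sigma')$ with equal probability. This preserves $P_0$ and sends $P_h$ to $P_{(h-\mathrm Eh)/2}$. Since $\mathrm E\phi=0$ on $\mathcal C_k$, we have $(h-\mathrm Eh)/2\in H$. ∎

To combine the blocks we use the complex Riesz product
$$G(v)=\frac\delta2\,\mathrm{Im}\prod_{j=1}^s\Big(1+\frac{\mathrm i\,v_j}{\sqrt s}\Big),\qquad v\in[-1,1]^s.$$
It is affine in each coordinate. Since $(1+1/s)^{s/2}<2$,
$$|G|\le\delta,\quad|\partial_jG|\le\frac\delta{\sqrt s},\quad|\partial_j\partial_lG|\le\frac\delta s,\quad G(0)=0,\quad\partial_jG(0)=\frac\delta{2\sqrt s}.\tag{9}$$

*Proof of Theorem 1.* Given $h_1,\dots,h_s\in H$, let $\beta=\sqrt{\kappa/n_y}$ and
$$y=\beta\sum_{j\le s}\phi_{h_j}(x^j)+\varepsilon,$$
where $\varepsilon\sim N(0,1)$ is independent of $x$. Then $y$ is centered and sub-Gaussian with variance proxy $1+s\beta^2\le2$, so $\mathrm Ee^{y^2/8}\le\sqrt2$. In experiment $t\in\{0,\dots,s\}$, let
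$$g^*(x)=G\big(h_1(x^1),\dots,h_t(x^t),0,\dots,0\big).$$
All these experiments satisfy Assumption 1. Let $\pi_t$ be the rejection probability in experiment $t$.

In experiment $0$, $g^*=0$. In experiment $s$, independence and $\mathrm Eh_l=0$ give $\mathrm E[g^*\mid x^j]=\delta h_j(x^j)/(2\sqrt s)$. Thus $I^*=s\beta a\delta/(2\sqrt s)=\Delta$, and $\pi_s-\pi_0\ge1/3$.

Fix $t$ and $(h_j)_{j\ne t}$, and write $h=h_t$. Let $W$ be the whole first cohort and $Q_h$ its law, which is the same in every experiment. Let $Q$ be its law when the $t$-th effect is deleted. The Gaussian likelihood ratio gives
$$\mathrm E_Q(dQ_h/dQ)^2=\big(\mathrm E e^{\beta^2\phi_h^2}\big)^{n_y}\le e^\kappa.$$

The procedure $\mathcal A_W$ turns each input $(\xi,\sigma)$ into a member of the second cohort. It sets $x^t=\xi$, draws the other blocks, and draws $z$ with mean
$$G\big(h_1(x^1),\dots,h_{t-1}(x^{t-1}),\sigma,0,\dots,0\big).$$
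It then runs the given procedure on $W$ and this cohort.

The other blocks, and one value of $z$ for each sign of $\sigma$, are drawn in advance and built into the circuit. So $\mathcal A_W$ has size at most $CT$ and does not depend on $h$. Since $G$ is affine in coordinate $t$, inputs from $P_h$ produce experiment $t$, and inputs from $P_0$ produce experiment $t-1$. Lemma 1 gives (4).

If $R(T)<\Delta/2$, apply this result to the test that rejects when $\widehat I\ge\Delta/2$. ∎

### B. Proof of Theorem 2

**Lemma 2.** *Step 2 of Algorithm 1 uses at most $C\tau^4\log(2n_zp\tau)$ individuals. With probability at least $1-1/n_z$, it returns $\hat g$ with*
$$\max_{j,\phi}\big|\mathrm E[\{g^*(x)-\hat g(x)\}\phi(x^j)]\big|\le2\alpha.\tag{10}$$

*Proof.* The count follows from the choices of $K$ and $M$. Condition on the start of a round in which (10) fails for block $j$. The pair $(x^j,\sigma)$ has law $P_h$ with
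$$h(\xi)=\mathrm E[z-\hat g(x)\mid x^j=\xi]/2.$$
This is an alternative for the test, so the test has advantage at least $1/3$.

Replace the $\tau$ inputs of the test one at a time, from $P_0$ to $P_h$. The rejection probability changes at step $t$ by $\frac12\mathrm E[\langle w,h\rangle\mid t]$. Summing over $t$ gives $\mathrm E\langle w,h\rangle\ge2\gamma$. Since $\langle w,h\rangle\le1$, we have $\langle w,h\rangle\ge\gamma$ with probability at least $\gamma$. So, except with probability $e^{-\gamma M}\le1/(2n_zK)$, some candidate satisfies
$$\langle g^*-\hat g,w\rangle=2\langle h,w\rangle\ge2\gamma.$$

In any round, Hoeffding's inequality puts all $pM$ averages within $\gamma/2$ of their means, except with probability $1/(2n_zK)$. Exclude both kinds of failure in all rounds. The loop then cannot stop early while (10) fails.

Every accepted candidate has $\langle g^*-\hat g,w\rangle\ge\gamma$ and $|w|\le1$. Its update lowers $\|g^*-\hat g\|^2$ by at least $\gamma^2$, and truncation does not raise it. There are thus at most $\gamma^{-2}=K-1$ updates, so the loop stops with (10). ∎

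*(a) implies (b).* With $\alpha=1/(Bs\log n)$, the size $\tau$ is polynomial in $k$, $s$ and $\log(2np)$. For $A$ large enough, the condition on $n$ leaves enough individuals for Lemma 2 and ensures $Bs\sqrt{2/n}\le n^{-1/4}$. The algorithm has polynomial size.

With probability at least $1-3/n$, both (10) and the bounds of Assumption 2 hold. Then
$$\|\hat f-f^*\|_\infty\le n^{-1/4},\qquad|\langle\hat f-f^*,\hat g-g^*\rangle|\le2\alpha\|\hat f-f^*\|_{\mathcal C}\le\frac{2\sqrt2}{\sqrt n\,\log n}.$$
Now (8) and Chebyshev's inequality give (b).

On the same event, the summands in (3) are conditionally independent and have bounded fourth moments. Also $\mathrm{Var}\{z\hat f(x)\}=\mathrm{Var}\{zf^*(x)\}+o(1)$. Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives ratio consistency of $\widehat{\mathrm{se}}^{\,2}$. The bias is $o(n^{-1/2})$, which proves the last claim of the theorem.

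*(b) implies (c).* Take $\eta=1/2$, $t=3$ and a large enough polynomial $n$.

*(c) implies (a).* Given $k$ and $\alpha$, set $s=\lceil\{9(2k)^A/\alpha\}^{1/\eta}\rceil$. At the sample size supplied by (c),
$$R\big((2ks)^A\big)\le(\alpha/9)\sqrt{s/n}<\Delta/2,$$
where $\Delta$ is taken with $\kappa=\delta=1$. Theorem 1 gives $\tau_k(\alpha)\le Cs^4(2ks)^A$, which is polynomial in $k/\alpha$. ∎

### C. Proof of Theorem 3

For odd $m$, let $\mu_m$ be the probability that $m-1$ fair signs sum to zero. Let $|U|=m$ and $l\in U$. Conditioning on the coordinates other than $l$ gives
$$\langle\mathrm{Maj}_U,\xi_l\rangle=\mu_m,\qquad\langle\mathrm{Maj}_U,\chi_U\rangle=(-1)^{(m-1)/2}\mu_m.\tag{11}$$
For $V=\sum_{l\in U}\xi_l$, Hölder's inequality gives
$$m\mu_m=\mathrm E|V|\ge(\mathrm EV^2)^{3/2}(\mathrm EV^4)^{-1/2}\ge\sqrt{m/3}.$$
So $\mu_m\ge(3\ell)^{-1/2}$ for $m\le\ell$.

*(i)* Write the $j$-th effect as $\beta_j\mathrm{Maj}_{U_j}$. The marginal moment $a_{jl}=\mathrm E[yx^j_l]$ equals $\beta_j\mu_{|U_j|}$ for $j\in S$ and $l\in U_j$, and vanishes otherwise. From $n$ observations, all sample moments $\hat a_{jl}$ are within $\lambda=C\sqrt{\log(2npk)/n}$ of their means with probability at least $1-1/n$. Work on this event.

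Let $\hat U_j=\{l:|\hat a_{jl}|>\lambda\}$. If $|\hat U_j|$ is odd, estimate the effect by $\hat\beta_j\mathrm{Maj}_{\hat U_j}$, where $\hat\beta_j=\hat a_{jl}/\mu_{|\hat U_j|}$ for the first $l\in\hat U_j$. Otherwise estimate it by zero.

Null blocks are estimated by zero, and $\hat U_j\subseteq U_j$ for the others. If $\hat U_j=U_j$, then $|\hat\beta_j-\beta_j|\le\lambda\sqrt{3\ell}$. If not, then $|\beta_j|\mu_{|U_j|}\le2\lambda$, so $|\beta_j|\le2\lambda\sqrt{3\ell}$ and $|\hat\beta_j|\le3\lambda\sqrt{3\ell}$. Errors in different blocks are orthogonal. Hence
$$\|\hat f-f^*\|\le5\lambda\sqrt{3\ell s},\qquad\|\hat f-f^*\|_{\mathcal C}\le5\lambda s\sqrt{3\ell}.\tag{12}$$
This verifies Assumption 2. Apply (8) with $n=n_y/2$ and $\hat g=0$.

*(ii)* Consider the at most $p(k+1)^\ell$ functions $\mathrm{Maj}_U(x^j)$. Choose $\hat g$ with values in $[-1,1]$ whose inner product with each is within $\lambda_z=C\sqrt{\ell L/n_z}$ of the training average of $z\,\mathrm{Maj}_U(x^j)$. Take $\hat g=0$ if there is none.

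By Hoeffding's inequality, $g^*$ meets these constraints with probability at least $1-1/n_z$. The bias is then at most $2\lambda_z\|\hat f-f^*\|_{\mathcal C}$. Conclude with (8) and (12).

*(iii)* Let $\alpha=1/(4\sqrt\ell)$. By (11), each $\chi_U/2$ is an alternative for an $\alpha$-test. Assumption 3 therefore makes $\tau_k(\alpha)$ larger than any fixed power of $k$ for large $k$. If (iii) failed, Theorem 1 with $\kappa=\log k$ would give $\tau_k(\alpha)\le Ck^{5A+2}$, a contradiction. ∎

### D. Proof of Theorem 4

The same individuals now carry information about both $h_t$ and $\phi_{h_t}$. We separate the two after a small change of distribution.

Keep the notation of Section A, and put
$$\beta=\frac1{16\sqrt n},\qquad\theta_1=-\frac{\beta a\delta\sqrt s}2=-\frac{\alpha\delta}{64}\sqrt{\frac sn}.$$
For $u,v\in[-1,1]^s$, let $v^{(j)}$ be $v$ with its $j$-th coordinate set to zero. Define
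$$F=\beta\sum_ju_j,\qquad\Gamma=\beta\sum_j\big\{u_jG(v^{(j)})+a\,\partial_jG(v)\big\},$$
$$q(y,z)=\tfrac14\big\{1+zG+y(F+\theta_1G)+yz(\Gamma+\theta_1)\big\}.$$
By (9), $s\beta\le1/16$ and $\delta\le1/8$, we have $|4q-1|\le1/4$. So $q$ is a probability mass function on $\{-1,1\}^2$.

In experiment $t$, draw $(y,z)$ given $x$ from $q$, with $u_j=\phi_{h_j}(x^j)$ and $v_j=h_j(x^j)\mathbb 1(j\le t)$. Let $\pi_t$ be the probability that $|\hat\theta|\ge|\theta_1|/2$.

*The endpoints.* At $v=0$ we have $\Gamma=-\theta_1$, so $q=(1+yF)/4$. This is model (6) with $\theta=0$, and hence $\pi_0\le1/3$.

For experiment $s$, compare $q$ with
$$q^*=\tfrac14(1+zG)(1+yF+\theta_1yz),$$
which is model (6) with $\theta=\theta_1$. Since $G(v)=G(v^{(j)})+v_j\partial_jG(v)$,
$$4(q^*-q)=yz\,\beta\sum_je_j\,\partial_jG,\qquad e_j=u_jv_j-a.$$
Each $e_j$ depends only on $x^j$, has mean zero, and has variance at most one. For $j\ne l$, expand $\partial_jG$ in $v_l$ and $\partial_lG$ in $v_j$. Only one term has nonzero mean:
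$$\mathrm E[e_je_l\,\partial_jG\,\partial_lG]=\mathrm E[e_jv_j]\,\mathrm E[e_lv_l]\,\mathrm E(\partial_j\partial_lG)^2\le\delta^2/s^2.$$
The diagonal terms are at most $\delta^2/s$, so $\mathrm E(\sum_je_j\partial_jG)^2\le2\delta^2$.

The chi-squared divergence per individual is thus at most $\frac83\beta^2\delta^2\le\beta^2$. By Pinsker's inequality, the two samples of size $n$ are within $1/12$ in total variation. Hence $\pi_s\ge2/3-1/12$, and $\pi_s-\pi_0\ge1/4$.

*One step.* Fix $t$ and $(h_j)_{j\ne t}$, and write $q[u_t,v_t]$ to show the dependence on block $t$. No term of $q$ contains the product $u_tv_t$, so $q$ is jointly affine in this pair. Extending it affinely,
$$q[u_t,v_t]=\tfrac12q[2u_t,0]+\tfrac12q[0,2v_t].$$
Both components are probability mass functions, because $|4q-1|\le1/4$ on the original domain.

Assign each individual to a component by a fair coin. Let $W$ consist of the coins and all data from the first component. Its law $Q_h$ is the same in experiments $t$ and $t-1$. Let $Q$ be its law with $u_t=0$. Since $4|q[2u_t,0]-q[0,0]|\le3\beta$,
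$$\mathrm E_Q(dQ_h/dQ)^2\le(1+12\beta^2)^n\le e.$$

For each remaining individual, $\mathcal A_W$ reads $(\xi,\sigma)$, sets $x^t=\xi$, draws the other blocks, and draws $(y,z)$ from $q[0,2\sigma]$. As in Section A, the draws are made in advance, so the size is at most $CT$. Inputs from $P_h$ and $P_0$ give experiments $t$ and $t-1$. Lemma 1 with $\kappa=1$ proves the first claim. Taking $\alpha=1/(4\sqrt\ell)$ proves the second.

*The upper bound.* For each $\theta'$ in a grid of mesh $n^{-1/2}$ in $[-1,1]$, apply the screening of Section C to $y-\theta'z$ on half of the sample. Truncate each fit to $[-1,1]$. At the grid point nearest to $\theta$, the marginal moments change by at most $n^{-1/2}$, so the $L_2$ bound in (12) still holds.

Select a pair $(\hat f,\hat\theta)$ by least squares on the other half. Each excess squared loss is bounded, with variance at most a constant times its mean. Bernstein's inequality and a union bound over the grid therefore give
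$$\mathrm E\{\hat f-f+(\hat\theta-\theta)z\}^2\le Cs\ell\log(2npk)/n$$
with probability at least $2/3$. Since $\mathrm{Var}(z\mid x)\ge1/2$, this bounds both errors. ∎

### E. Proof of Theorem 5

Write $\psi=\tanh$, and let $Z$ be standard normal.

*Upper bounds.* Put $F_w(x)=\|w\|_2\,\psi(x^\top w/\|w\|_2)$ and $F_0=0$, so that $f^*=F_w$ for $w=bu$. Stein's identity gives $\mathrm E[yx]=w\,\mathrm E\psi'(Z)$. Hard-threshold the resulting moment estimate of $w$ at level $C\sqrt{\log p/n}$, and project it onto the unit ball. With probability at least $1-1/n$, the estimate $\hat w$ is supported within the support of $w$, and
$$\|\hat w-w\|_2\le r:=C\sqrt{s\log p/n}.$$

Let $\hat f=F_{\hat w}$. At a point with direction $u$, the derivative of $F$ along a unit vector $e$ is
$$\zeta_{u,e}(x)=(e^\top u)\psi(x^\top u)+\psi'(x^\top u)\,x^\top\{e-(e^\top u)u\}.$$
These functions are uniformly sub-Gaussian, with $\|\zeta_{u,e}\|\le2$. Integrating along the segment from $w$ to $\hat w$ shows that $\hat f-f^*$ is $\|\hat w-w\|_2$ times an average of functions $\zeta_{u,e}$ with $s$-sparse unit $u,e$. So (3) with $\hat g=0$ has degree one and bias at most $2r$.

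For the unrestricted bound, take a $p^{-2}$-net of these pairs $(u,e)$ with at most $p^{Cs}$ points. As in Section C, choose $|\hat g|\le1$ whose inner products with the net functions are within $r$ of the training averages of $z\zeta_{u,e}(x)$. With probability at least $1-1/n$, the function $g^*$ meets these constraints.

The map $(u,e)\mapsto\zeta_{u,e}(x)$ is $C(1+\|x\|_2^2)$-Lipschitz. Hence $|\langle\hat g-g^*,\zeta_{u,e}\rangle|\le2r+C/p$ for all sparse unit $u,e$, and the bias is at most $Cr^2$. Both estimators are bounded by $3$, so the failure events add at most $C/n$ to the mean squared error.

*Lower bound.* Let $K=\lceil2/\eta^2\rceil$. The function $\psi$ has positive Gaussian $L_1$ distance $a_K$ from the polynomials of degree below $K$. By the Hahn–Banach theorem there is $h$ with $|h|\le1$, orthogonal to these polynomials, such that $\mathrm E[h(Z)\psi(Z)]=a_K$.

Under the null, let $b=0$ and $g^*=0$. Under the alternative, let $b^2=s\log p/(4n)$ and $g^*(x)=h(x^\top u)$, so that $I^*=ba_K$. Draw $u$ by choosing one coordinate uniformly from each of $s$ disjoint groups of size $\lfloor p/s\rfloor$, and giving it the value $s^{-1/2}$. The likelihood ratio is
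$$\Lambda_u=\prod_{i=1}^n\{1+by_i\psi(x_i^\top u)\}\prod_{i=1}^n\{1+z_ih(\tilde x_i^\top u)\},$$
where $\tilde x_i$ are the genotypes of the second cohort. Let $\bar\Lambda_u$ keep its terms of degree at most $m=\lfloor s^{1-\eta}\rfloor$ in the $z_i$. This is an orthogonal projection under the null.

For independent $u,u'$, write $\rho=u^\top u'=J/s$, where $J$ counts the shared coordinates. Hermite expansion gives
$$0\le\mathrm E[\psi(x^\top u)\psi(x^\top u')]\le\rho,\qquad0\le\mathrm E[h(x^\top u)h(x^\top u')]\le\rho^K.$$
Therefore
$$\mathrm E_0[\bar\Lambda_u\bar\Lambda_{u'}]\le p^{J/4}\sum_{d\le m}\{n(J/s)^K\}^d.$$

Since $s^4\le p$, we have $\mathrm P(J=j)\le(2p^{-1/2})^j/j!$. For $p\ge16$ this gives $p^{j/4}\mathrm P(J=j)\le1/j!$. Dobinski's formula gives $\sum_jj^N/j!\le eN^N$ for integers $N\ge0$. Also $s^{\eta K}\ge n^2$. For $n\ge2K^K$, it follows that
$$\mathrm E_0(\mathrm E_u\bar\Lambda_u)^2\le e\sum_{d\le m}\{n(Km/s)^K\}^d\le e\sum_{d\ge0}(K^K/n)^d\le2e.$$

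Let $\widetilde I$ have degree $m$ and root mean squared error at most $r_0$ throughout the model. Then
$$ba_K-r_0\le\mathrm E_u\mathrm E_0[\widetilde I\Lambda_u]=\mathrm E_0[\widetilde I\,\mathrm E_u\bar\Lambda_u]\le\sqrt{2e}\;r_0.$$
Hence $r_0\ge ba_K/(1+\sqrt{2e})$, which has order $\sqrt{s\log p/n}$. ∎
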